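# A Short Proof of Corrected Information-Theoretic Generalization Bounds for Batch Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract:** We revisit the main result of Liu (*Entropy*, 2024), which bounds the generalization error of batch reinforcement learning by (conditional) mutual information. The result is false as printed, and we give counterexamples. Its information terms omit the value function of the next step, and its bound is too small by a factor of order $\sqrt H$, where $H$ is the horizon. We prove the corrected result under the original hypotheses, using one exponential tilt and one discriminant. A second short argument lowers the usual constant $2$ in the conditional bound to $1/\log 2$. The resulting constants are optimal.

**Keywords:** batch reinforcement learning; generalization; conditional mutual information; exponential tilting

## 1. Introduction

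A generalization bound compares the loss of a learned hypothesis on its training data with its loss on fresh data. In batch reinforcement learning (batch RL), the hypothesis is a sequence of action-value functions $f_1,\dots,f_H$, fitted to recorded transitions $Z_1,\dots,Z_H$. The regression target at step $h$ is itself learned, because it contains the value function $V_{f_{h+1}}$.

The information-theoretic approach [1–3] controls the expected generalization error, written $\mathrm{gen}$, by what the output reveals about the data. Liu [4] applied it to batch RL. In the notation of Section 2, the main result of that paper (Theorems 5 and 6) asserts that every algorithm satisfies

$$\mathrm{gen}^2\le\frac{2H^2}{n}\sum_{h=1}^H I(f_h;Z_h),\qquad \mathrm{gen}^2\le\frac{2H^2}{n}\sum_{h=1}^H I(f_h;U\mid\tilde Z_h).\tag{1}$$

**Both inequalities are false, so the printed statement cannot be proved.** Their right-hand sides can vanish while $|\mathrm{gen}|\ge 1/4$ (Proposition 1). For a separate reason, the power of $H$ is too small (Proposition 2). With $W_h=(f_h,V_{f_{h+1}})$ and no added hypothesis, we prove instead that

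$$\mathrm{gen}^2\le\frac{8H^3}{n}\sum_{h=1}^H I(W_h;Z_h),\qquad \mathrm{gen}^2\le\frac{16H^3}{n\log 2}\sum_{h=1}^H I(W_h;U\mid\tilde Z_h),\tag{2}$$

and that neither coefficient can be lowered for any $n$ or $H$.

The short proof consists of Lemma 1 and the proof of Theorem 1. It gives both bounds at once, the second with $32$ in place of $16/\log2$. It does not invoke the Donsker–Varadhan formula, Hoeffding's lemma, Pinsker's inequality, or any earlier generalization bound. Theorem 2 supplies the optimal conditional constant. We also revisit the high-probability and covering-number results of [4].

## 2. Preliminaries

### 2.1. Batch RL with Function Approximation

We use the setting of [4,5]. An episodic Markov decision process has finite state and action spaces $\mathcal S$ and $\mathcal A$, horizon $H$, transition laws $\mathcal P_h$, and rewards $r_h:\mathcal S\times\mathcal A\to[0,1]$. Let $\mathcal D_h$ be the law of a transition $z=(s,a,r,s')$ with $(s,a)\sim\mu_h$, $r=r_h(s,a)$, and $s'\sim\mathcal P_h(\cdot\mid s,a)$. The dataset $Z$ consists of independent transitions $Z_{h,i}\sim\mathcal D_h$, for $h\in[H]$ and $i\in[n]$. We write $Z_h=(Z_{h,i})_{i\in[n]}$.

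A possibly randomized algorithm maps $Z$ to $f=(f_1,\dots,f_H)$ in a class $\mathcal F=\mathcal F_1\times\dots\times\mathcal F_H$. Put $f_{H+1}=0$ and $V_{f_h}(s)=\max_a f_h(s,a)$.

**Definition 1** (Squared Bellman loss)**.** *For $W_h=(f_h,V_{f_{h+1}})$ and $z=(s,a,r,s')$, let*

$$\ell(W_h,z)=\big(f_h(s,a)-r-V_{f_{h+1}}(s')\big)^2 .$$

We assume that $0\le\ell\le B$ for all $f\in\mathcal F$, where $B>0$. The range used in [4] corresponds to $B=4H^2$.

### 2.2. Generalization Error

**Definition 2** (Generalization error)**.** *The empirical and population losses are*

$$L(f,Z)=\frac1{nH}\sum_{h,i}\ell(W_h,Z_{h,i}),\qquad L(f,\mathcal D)=\frac1H\sum_h\mathbb E_{z\sim\mathcal D_h}\ell(W_h,z).$$

*The expected generalization error is $\mathrm{gen}=\mathbb E[L(f,Z)-L(f,\mathcal D)]$.*

**Definition 3** (Supersample [3])**.** *Draw independent transitions $\tilde Z_{h,i}^0,\tilde Z_{h,i}^1\sim\mathcal D_h$ and an independent uniform $U\in\{0,1\}^n$. The training and held-out transitions are $Z_{h,i}=\tilde Z_{h,i}^{U_i}$ and $Z'_{h,i}=\tilde Z_{h,i}^{1-U_i}$. The $2n$ transitions of step $h$ are denoted by $\tilde Z_h$.*

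Given any value of $U$, the datasets $Z$ and $Z'$ are independent and have the law described in Section 2.1. The algorithm sees only $Z$, so

$$(f,Z),\quad Z',\quad U\quad\text{are mutually independent.}\tag{3}$$

### 2.3. Information Measures

Logarithms are natural, and $\operatorname{Ent}$ denotes Shannon entropy. The relative entropy $D(P\|Q)=\mathbb E_P\log\frac{dP}{dQ}$ is nonnegative by Jensen's inequality. Mutual information is $I(X;Y)=D(P_{XY}\|P_X\otimes P_Y)$. For $\alpha>1$, the Rényi divergence is $D_\alpha(P\|Q)=\frac1{\alpha-1}\log\mathbb E_Q\big[(\frac{dP}{dQ})^\alpha\big]$. Both divergences are infinite unless $P\ll Q$.

**Definition 4** ($\alpha$-information [4,6])**.** *With infima taken over reference laws for the output, let*

$$I_\alpha=\inf_{Q_f}D_\alpha(P_{f,Z}\|Q_f\otimes P_Z),\qquad J_{\alpha,h}=\inf_{Q_{W_h|\tilde Z_h}}D_\alpha\big(P_{W_h,\tilde Z_h,U}\,\big\|\,Q_{W_h|\tilde Z_h}P_{\tilde Z_h}\otimes P_U\big).$$

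We also write $\Lambda(\delta)=\log2+\frac{\alpha}{\alpha-1}\log\frac1\delta$.

## 3. Generalization Bounds via Relative Entropy

The main theorem needs only the first lemma below, which rests on the fact that tilting a product measure by a sum gives another product measure. The inequality and the tilt are both classical [7,8]. Appendix A discusses earlier work.

**Lemma 1.** *Let $Q=Q_T\otimes\nu_1\otimes\dots\otimes\nu_N$ be a law for $(T,X_1,\dots,X_N)$, and let $G=\frac1N\sum_j g_j(T,X_j)$. Suppose that, for every value of $T$, each $g_j(T,\cdot)$ has $\nu_j$-mean zero and takes values in an interval of length $c$. Then, for every law $P$ and every $t\in\mathbb R$,*

$$D(P\|Q)-t\,\mathbb E_PG+\frac{c^2t^2}{8N}\ge0.\tag{4}$$

**Proof.** Put $\psi(t)=\log\mathbb E_Q[e^{tG}\mid T]$ and $dQ_t=e^{tG-\psi(t)}dQ$. Since $e^{tG}$ factorizes, the $X_j$ are independent given $T$ under $Q_t$. Each $g_j$ lies within $c/2$ of the midpoint of its interval, so

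$$\psi''(t)=\operatorname{Var}_{Q_t}(G\mid T)\le\frac{c^2}{4N}.$$

As $\psi(0)=\psi'(0)=0$, we get $\psi(t)\le c^2t^2/(8N)$. Now (4) follows from

$$0\le D(P\|Q_t)=D(P\|Q)-t\,\mathbb E_PG+\mathbb E_P\psi(t).\qquad\square$$

The next lemma is used only to optimize the conditional constant. It applies two known inequalities [9,10], both proved here, to a pair of samples presented in random order.

**Lemma 2.** *Let $p,q$ be laws on a finite set, with total variation distance $\tau=\frac12\sum|p-q|$. Let $u$ be a fair bit. Draw $(X,Y)$ from $p\otimes q$ if $u=0$, and from $q\otimes p$ if $u=1$. Then*

$$\operatorname{Ent}(u\mid X,Y)\le(1-\tau^2)\log2 .$$

**Proof.** For $a,b\ge0$ we claim that

$$a\log\frac{a+b}a+b\log\frac{a+b}b\le2\sqrt{ab}\,\log2 .\tag{5}$$

Both sides vanish if $ab=0$. Otherwise, by symmetry and homogeneity, take $a=1$ and $b=v^2$ with $0<v\le1$. The left side divided by $v$ is $(v+v^{-1})\log(1+v^2)-2v\log v$. It equals $2\log2$ at $v=1$, and its derivative is

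$$(1-v^{-2})\log(1+v^2)-\log v^2\ \ge\ v^2-1-\log v^2\ \ge\ 0 .$$

This proves (5). Sum (5) over $(x,y)$ with $a=p(x)q(y)/2$ and $b=q(x)p(y)/2$, and apply Cauchy–Schwarz:

$$\frac{\operatorname{Ent}(u\mid X,Y)}{\log2}\le\Big(\sum\sqrt{pq}\Big)^2\le\Big(\sum\min(p,q)\Big)\Big(\sum\max(p,q)\Big)=(1-\tau)(1+\tau).\qquad\square$$

Tail bounds follow from Lemma 1 by Marton's conditioning argument [8] and the Hölder step of [6].

**Lemma 3.** *In the setting of Lemma 1, let $\alpha>1$ and $\delta\in(0,1)$. With $P$-probability at least $1-\delta$,*

$$|G|\le c\sqrt{\frac{D_\alpha(P\|Q)+\Lambda(\delta)}{2N}} .$$

**Proof.** Let $\eta$ be the right side, which we may assume finite, and let $E=\{G>\eta\}$. If $Q(E)>0$, apply (4) with $t=4N\eta/c^2$ to the law $Q(\cdot\mid E)$, whose divergence from $Q$ is $-\log Q(E)$. This gives $Q(E)\le e^{-2N\eta^2/c^2}$. The same holds for $-G$. By Hölder's inequality,

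$$P(|G|>\eta)\le\big(e^{D_\alpha(P\|Q)}\,Q(|G|>\eta)\big)^{(\alpha-1)/\alpha}\le\delta.\qquad\square$$

## 4. Corrected Generalization Bounds for Batch RL

We first show that the information terms in (1) must change.

**Proposition 1.** *For every $n$, there are an instance with $H=2$ and a deterministic empirical loss minimizer such that $L(f,\mathcal D)-L(f,Z)\ge1/4$ always, while every information term in (1) is zero.*

**Proof.** Take $\mathcal S=[2n]$ and a single action. Let $\mu_1$, $\mu_2$, and all transition laws be uniform. Set $r_1=0$, $r_2=1/2$, and $\mathcal F_1=\mathcal F_2=\{0,1\}^{\mathcal S}$. The algorithm returns

$$f_1=0,\qquad f_2(s)=\mathbf 1[\,s\text{ is not a next state in }Z_1\,].$$

At step 2, every member of $\mathcal F$ has loss $1/4$ on every transition. At step 1, the loss of the output is $f_2(s')$. This vanishes on $Z_1$, so $f$ minimizes $L(\cdot,Z)$. Its population mean is at least $1/2$, since at most $n$ next states were observed. Averaging over the two steps gives a gap of at least $1/4$.

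Finally, $f_1$ is constant, and $f_2$ is a function of $Z_1$, which is independent of $(U,\tilde Z_2)$. Hence all the information terms vanish. $\square$

The conditional $\alpha$-information terms in Theorem 8 of [4] vanish for the same reason, so that theorem also fails for large $n$. The proofs in [4] treat the loss at step $h$ as a function of $(f_h,Z_h)$, although it also depends on $V_{f_{h+1}}$. Restoring this dependence leads to the main theorem.

**Theorem 1.** *Every batch RL algorithm satisfies*

$$\mathrm{gen}^2\le\frac{B^2}{2nH}\sum_{h=1}^H I(W_h;Z_h)\tag{6}$$

*and*

$$\mathrm{gen}^2\le\frac{2B^2}{nH}\sum_{h=1}^H I(W_h;U\mid\tilde Z_h).\tag{7}$$

**Proof.** For each $h$, apply Lemma 1 with $N=n$, with $P$ the joint law of $(T,X)$, and with $Q=P_T\otimes P_X$. Write $d_h=D(P\|Q)$.

For (6), take $T=W_h$, $X=Z_h$, and

$$g_i=\ell(W_h,Z_{h,i})-\mathbb E_{z\sim\mathcal D_h}\ell(W_h,z).$$

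Here $c=B$ and $d_h=I(W_h;Z_h)$.

For (7), take $T=(W_h,\tilde Z_h)$, $X=U$, and

$$g_i=\ell(W_h,\tilde Z_{h,i}^{U_i})-\ell(W_h,\tilde Z_{h,i}^{1-U_i}).$$

Flipping $U_i$ changes the sign of $g_i$, so it has mean zero under $Q$, and $c=2B$. Since $U$ is independent of $\tilde Z_h$, we have $d_h=I(W_h;U\mid\tilde Z_h)$.

In both cases the average of $\mathbb E_PG$ over $h$ is $\mathrm{gen}$; the second case uses (3). We may assume that every $d_h$ is finite. Averaging (4) over $h$ gives

$$\frac1H\sum_h d_h-t\cdot\mathrm{gen}+\frac{c^2t^2}{8n}\ge0\qquad\text{for all }t\in\mathbb R .$$

The discriminant is therefore nonpositive, that is, $\mathrm{gen}^2\le\frac{c^2}{2nH}\sum_h d_h$. $\square$

There is a second proof of (7), which uses no exponential moments and gives a better constant. It conditions on the output and exploits the fact that a held-out transition then still has its population law.

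**Theorem 2.** *Every batch RL algorithm satisfies*

$$\mathrm{gen}^2\le\frac{B^2}{nH\log2}\sum_{h=1}^H I(W_h;U\mid\tilde Z_h).\tag{8}$$

**Proof.** Let $p_{h,i}$ be the conditional law of $Z_{h,i}$ given $W_h$, and let $\tau_{h,i}$ be its total variation distance from $\mathcal D_h$. Since $0\le\ell\le B$,

$$\mathrm{gen}^2\le\Big(\frac B{nH}\sum_{h,i}\mathbb E\tau_{h,i}\Big)^2\le\frac{B^2}{nH}\sum_{h,i}\mathbb E\tau_{h,i}^2 .$$

By (3), given $W_h$, the variables $U_i$, $Z_{h,i}$, and $Z'_{h,i}$ are independent. Their laws are uniform, $p_{h,i}$, and $\mathcal D_h$, respectively. Thus Lemma 2 applies conditionally to $U_i$ and the pair $(\tilde Z^0_{h,i},\tilde Z^1_{h,i})$. Entropy is subadditive and decreases under conditioning, so

$$\begin{aligned}I(W_h;U\mid\tilde Z_h)&=n\log2-\operatorname{Ent}(U\mid W_h,\tilde Z_h)\\&\ge\sum_i\Big[\log2-\operatorname{Ent}(U_i\mid W_h,\tilde Z^0_{h,i},\tilde Z^1_{h,i})\Big]\ \ge\ (\log2)\sum_i\mathbb E\tau_{h,i}^2 .\end{aligned}$$

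Summing over $h$ proves (8). $\square$

With $B=4H^2$, inequalities (6) and (8) become (2). We now show that they are sharp.

**Proposition 2.** *For every $n$, $H$, and $B$, the coefficients in (6) and (8) are the smallest possible. This remains true for classes in which every $V_{f_h}$ is zero.*

**Proof.** Take actions $\{0,1\}$, zero rewards, and transitions $s'=s$. Under $\mu_h$, the state is uniform and the action is $0$. Let $\mathcal F_h$ consist of the functions $\phi_K$, for $K\subseteq\mathcal S$, given by

$$\phi_K(s,0)=-\sqrt B\,\mathbf 1[s\notin K],\qquad\phi_K(s,1)=0 .$$

Then $V_{\phi_K}=0$, and the loss of $\phi_K$ on a sampled transition is $B\,\mathbf 1[s\notin K]$.

For (6), let $\mathcal S=\{-1,1\}$ and $0<\theta<1$. Let $\bar s_h$ be the mean of the $n$ states in $Z_h$. Return $f_h=\phi_{\{w_h\}}$, where $w_h=\pm1$ with probabilities $(1\pm\theta\bar s_h)/2$. At step $h$, the population loss is $B/2$ and the empirical loss is $B(1-w_h\bar s_h)/2$. Since $\mathbb E\bar s_h^2=1/n$ and $w_h$ is marginally uniform,

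$$|\mathrm{gen}|=\frac{B\theta}{2n},\qquad I(W_h;Z_h)=\mathbb E\sum_{w=\pm1}\frac{1+\theta w\bar s_h}2\log(1+\theta w\bar s_h)=\frac{\theta^2}{2n}+O(\theta^4).$$

The ratio of the two sides of (6) tends to $1$ as $\theta\to0$.

For (8), let $\mathcal S=[m]$ and return $f_h=\phi_{K_h}$, where $K_h$ is the set of states in $Z_h$. Then $|\mathrm{gen}|\ge B(1-n/m)$. Each information term is at most $\operatorname{Ent}(U)=n\log2$, so the right side of (8) is at most $B^2$. Let $m\to\infty$. $\square$

In these examples, $W_h$ and $f_h$ carry the same information. Taking $B=H^2$ keeps all functions in $[-H,H]$, as assumed in [5]. The first inequality in (1) then fails for $H\ge5$, and the second for $H\ge2$. The missing power of $H$ comes from the last step of the proofs in [4], which replaces a sum of square roots by the square root of the sum.

We turn to high-probability bounds.

**Theorem 3.** *Let $\alpha>1$ and $\delta\in(0,1)$. For every batch RL algorithm, each of the following holds with probability at least $1-\delta$:*

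$$|L(f,Z)-L(f,\mathcal D)|\le B\sqrt{\frac{I_\alpha+\Lambda(\delta)}{2nH}},\tag{9}$$

$$|L(f,Z)-L(f,\mathcal D)|\le B\sqrt{\frac{2\max_hJ_{\alpha,h}+2\Lambda(\delta/(2H))}{n}}+B\sqrt{\frac{\Lambda(\delta/2)}{2nH}} .\tag{10}$$

**Proof.** For (9), apply Lemma 3 to the centered losses, with $T=f$, $X=Z$, $N=nH$, and $c=B$. Then let $Q_f$ approach the infimum in Definition 4.

For (10), apply Lemma 3 at each step to the variables used for (7), with failure probability $\delta/(2H)$, and again pass to the infimum. By a union bound, $|L(f,Z)-L(f,Z')|$ is at most the first term of (10), except with probability $\delta/2$. Since $f$ and $Z'$ are independent, Lemma 3 with $P=Q$ bounds $|L(f,Z')-L(f,\mathcal D)|$ by the second term, except with probability $\delta/2$. $\square$

For $B=4H^2$, inequality (9) gives error at most $\epsilon$ once $n\ge8H^3(I_\alpha+\Lambda(\delta))/\epsilon^2$. This implies Theorem 7 of [4] for $H\ge4$, with $\alpha$-information read as in [6] and Definition 4. It also saves a factor of order $H$ in the sample size.

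The general tail bound in Theorem 4 of [4] is false as well. For a $\sigma$-subgaussian loss with conditional $\alpha$-information $J$, it promises error at most $\eta$ with probability $1-\delta$ whenever $n\ge2\sigma^2(J+\Lambda(\delta))/\eta^2$. Let the data be uniform on $[4n]$, let the output $K$ be the set of training points, and use the loss $\mathbf 1[z\notin K]$, for which $\sigma=1/2$. The joint law has density at most $2^n$ with respect to $P_{K,\tilde Z}\otimes P_U$, so $J\le n\log2$. With $\alpha=2$, $\delta=1/2$, and $\eta=2/3$, the condition holds for every $n\ge11$. Yet the error is always at least $3/4$. For losses in $[0,B]$, the case $H=1$ of (10) is a valid replacement, of the kind obtained earlier in [11].

## 5. Value Functions with Finite Covering Number

The corrections leave the order of the covering-number bound in [4] unchanged. Let $\mathcal N(\mathcal F,\epsilon)$ be the least size of a subset of $\mathcal F$ that is an $\epsilon$-cover in the metric $\max_h\|f_h-f'_h\|_\infty$.

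**Corollary 1.** *Every batch RL algorithm satisfies*

$$|\mathrm{gen}|\le B\sqrt{\frac{\log\mathcal N(\mathcal F,\epsilon)}{2nH}}+8\epsilon\sqrt B .$$

**Proof.** Round $f$ to a nearest point $f^\circ$ of a smallest cover. Each Bellman residual moves by at most $2\epsilon$. Hence each loss moves by at most $4\epsilon\sqrt B$, and $\mathrm{gen}$ moves by at most $8\epsilon\sqrt B$. Apply Lemma 1 to the centered losses of $f^\circ$, with $T=f^\circ$, $X=Z$, $N=nH$, and $c=B$. The divergence is $I(f^\circ;Z)\le\log\mathcal N(\mathcal F,\epsilon)$, and the discriminant of (4) gives the first term. $\square$

For $B=4H^2$, this is at most twice the bound in Theorem 9 of [4]. If $0\le f_h\le H-h+1$, we may take $B=H^2$, and that theorem follows as printed.

## 6. Discussion

The printed bounds (1) are false, and (2) replaces them with optimal constants under the same hypotheses.

Once $W_h$ has been identified, Theorem 1 can also be assembled from published results. One route [2,3,11] combines a variational or change-of-measure inequality with Hoeffding's lemma and the subgaussian bound for sums. Another [12,13] combines a total variation estimate, Pinsker's inequality, superadditivity of information, and Jensen's inequality. Both then use Cauchy–Schwarz across the steps.

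The proof of Theorem 1 shortens the first route. The textbook proofs of the variational formula and of Hoeffding's lemma each use an exponential tilt, and a single tilt of the whole sample does the work of both. Placing the supersample inside $T$ removes the need for disintegrated information. Averaging the quadratics before taking the discriminant removes the stepwise optimization and the final Cauchy–Schwarz step. The gain is economy of proof, since Lemma 1 is not a new inequality. Theorem 2 uses a different argument and improves the constant that these routes give.

Theorems 1–3 use only that the loss at step $h$ depends on the output through $W_h$ and has range of length $B$. They therefore also cover the double-sampling loss of [4,5]. We have not optimized the constants in Theorem 3.

## Appendix A. Related Work

### Appendix A.1. Batch Reinforcement Learning

The model is that of Duan, Jin, and Li [5]. Their Rademacher bound for double sampling involves both $\mathcal F_h$ and the value functions induced by $\mathcal F_{h+1}$, which parallels the role of $W_h$. The stepwise information bounds examined here were proposed by Liu [4]. Futami and Fujisawa [14] develop conditional information bounds for adaptively collected data.

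### Appendix A.2. Tilting and Divergence Inequalities

Lemma 1 is a form of Marton's transportation inequality for sums [8]. Bounding $\psi''$ by a tilted variance is the standard proof of Hoeffding's lemma [7]. Lower bounds on relative entropy through exponential families go back to Kullback [15]; see also [16]. Inequality (5) appears in Lin [9], and the comparison between $\sum\sqrt{pq}$ and total variation can be found in Kailath [10].

### Appendix A.3. Information-Theoretic Generalization Bounds

For $H=1$, inequalities (6) and (7) are the bounded-loss results of Xu and Raginsky [2] and of Steinke and Zakynthinou [3]. Hellström and Durisi [11] derive expected and tail bounds in both settings from exponential inequalities, including bounds with conditional $\alpha$-information. The reduction to individual samples and total variation in Theorem 2 follows [12,13].

Wang and Mao obtain the factor $1/\log2$ in a linear bound for interpolating algorithms [17]. They also give conditional bounds that avoid estimating a cumulant generating function [18]. Lu et al. [19] review and unify many conditional bounds. We are not aware of an earlier statement of (8), which holds for arbitrary algorithms.

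## References

1. Russo, D.; Zou, J. Controlling bias in adaptive data analysis using information theory. In Proceedings of AISTATS, 2016; pp. 1232–1240.
2. Xu, A.; Raginsky, M. Information-theoretic analysis of generalization capability of learning algorithms. *Adv. Neural Inf. Process. Syst.* **2017**, *30*.
3. Steinke, T.; Zakynthinou, L. Reasoning about generalization via conditional mutual information. In Proceedings of COLT, 2020; pp. 3437–3452.
4. Liu, X. Information-theoretic generalization bounds for batch reinforcement learning. *Entropy* **2024**, *26*, 995.
5. Duan, Y.; Jin, C.; Li, Z. Risk bounds and Rademacher complexity in batch reinforcement learning. In Proceedings of ICML, 2021; pp. 2892–2902.
6. Esposito, A.R.; Gastpar, M.; Issa, I. Generalization error bounds via Rényi-, $f$-divergences and maximal leakage. *IEEE Trans. Inf. Theory* **2021**, *67*, 4986–5004.
7. Boucheron, S.; Lugosi, G.; Massart, P. *Concentration Inequalities: A Nonasymptotic Theory of Independence*; Oxford University Press: Oxford, UK, 2013.
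8. Marton, K. A simple proof of the blowing-up lemma. *IEEE Trans. Inf. Theory* **1986**, *32*, 445–446.
9. Lin, J. Divergence measures based on the Shannon entropy. *IEEE Trans. Inf. Theory* **1991**, *37*, 145–151.
10. Kailath, T. The divergence and Bhattacharyya distance measures in signal selection. *IEEE Trans. Commun. Technol.* **1967**, *15*, 52–60.
11. Hellström, F.; Durisi, G. Generalization bounds via information density and conditional information density. *IEEE J. Sel. Areas Inf. Theory* **2020**, *1*, 824–839. Corrected version: arXiv:2005.08044.
12. Bu, Y.; Zou, S.; Veeravalli, V.V. Tightening mutual information-based bounds on generalization error. *IEEE J. Sel. Areas Inf. Theory* **2020**, *1*, 121–130.
13. Rodríguez-Gálvez, B.; Bassi, G.; Thobaben, R.; Skoglund, M. Tighter expected generalization error bounds via Wasserstein distance. *Adv. Neural Inf. Process. Syst.* **2021**, *34*.
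14. Futami, F.; Fujisawa, M. Information-theoretic generalization bounds for sequential decision making. *arXiv* **2026**, arXiv:2605.12190.
15. Kullback, S. *Information Theory and Statistics*; Wiley: New York, NY, USA, 1959.
16. Harremoës, P.; Vignat, C. Lower bounds on information divergence. *arXiv* **2011**, arXiv:1102.2536.
17. Wang, Z.; Mao, Y. Tighter information-theoretic generalization bounds from supersamples. In Proceedings of ICML, 2023.
18. Wang, Z.; Mao, Y. Generalization bounds via conditional $f$-information. *Adv. Neural Inf. Process. Syst.* **2024**, *37*.
19. Lu, Y.; Frey, M.; Kuijper, M.; Zhu, J. On unified and sharpened CMI bounds for generalization errors. *arXiv* **2026**, arXiv:2605.21056.
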